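# On the Expressive Power of Nested GNN Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Eitan et al. showed that derivatives of a message passing neural network (MPNN) are expressive features. To climb the Weisfeiler–Leman hierarchy, they use derivative tensors with many node indices and unbounded order. We show that first-order derivatives with one value per node suffice, provided that the resulting network may be differentiated again. We determine the power of every nesting depth exactly. Depth $r$ counts homomorphisms from precisely those patterns that have a cycle basis whose edge-overlap graph has treedepth at most $r$. The hierarchy is strict, and it becomes complete on $n$-node graphs at depth $\Theta(n)$. Diagonal derivatives of order $m$ cost depth $\Theta(\log m)$. Any fixed number of rounds of $k$-WL is matched at depth $O(\log n)$, and at constant depth on every class of bounded expansion. Finally, first-order equivariant networks with derivatives are universal for a permutation group if and only if the group is 2-closed.

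## 1 Introduction

MPNNs are no more expressive than the 1-dimensional Weisfeiler–Leman (WL) test [1, 2]. Stronger architectures usually store features on tuples of nodes, mark nodes, or receive a list of patterns to count.

Eitan et al. [3] proposed another source of expressivity: the derivatives of an MPNN with respect to its input features. Their $k$-HOD-GNN approximates Subgraph GNNs with $k$ marks [4], using a Taylor expansion of unbounded order stored in a tensor with $k+1$ node indices. The model in their benchmark experiments is much simpler. It reads only the diagonal of the first-order Jacobian. This leaves open how far differentiation itself can go, without a higher-order encoder.

**Our approach.** A network that contains a derivative layer is still a differentiable function of node features, so it can serve as the base network of another derivative layer. We study the hierarchy obtained by nesting this step $r$ times. Every derivative layer is first order, and every layer outputs one value per node.

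Each level of nesting closes a cycle in the patterns that the network counts. Cycles that share no edge can be closed at the same level. The governing parameter is therefore the treedepth of the graph that records which cycles of a basis overlap. We call it *ring depth*.

**Our contributions.** (1) We identify the functions computed at depth $r$, and prove that the patterns counted are exactly those of ring depth at most $r$. (2) We show that nested derivatives are universal, both on graphs and for all 2-closed permutation groups. (3) We bound the depth needed for the following tasks.

| Task | Nesting depth |
|---|---|
| Count homomorphisms from $F$ | exactly the ring depth of $F$ |
| Separate all $n$-node graphs | $\Theta(n)$ |
| Compute diagonal MPNN derivatives of order $m$ | $\Theta(\log m)$ |
| Match $t$ rounds of folklore $k$-WL | $O(k^2t\log n)$ and $\Omega(\log\log n)$ |
| The same, on a class of bounded expansion | independent of $n$ |

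## 2 Preliminaries and Previous Work

**Notation.** Input graphs $G$ are finite and simple, with $n$ nodes, adjacency matrix $A$ and features $X\in\mathbb R^{n\times d}$. Unless features are mentioned, they are constant. We write $J$ for the all-ones matrix. *Patterns* $F$ may have loops and parallel edges, and $\hom(F,G)$ counts homomorphisms. The folklore $k$-WL test is denoted by $k$-FWL.

**Homomorphism expressivity.** Two graphs are $k$-FWL-equivalent if and only if they have equal homomorphism counts from all graphs of treewidth at most $k$ [5, 6]. Zhang et al. [7] proposed describing an architecture by the set of all patterns whose counts it determines. Gai et al. [8] found this set for spectral GNNs.

Such a description requires proving that no further pattern is determined. Roberson [9] conjectured this for all classes closed under minors and disjoint unions. It has been proved for bounded treewidth [10], bounded treedepth [11] and some other classes [12]. We use Roberson's analysis of Cai–Fürer–Immerman (CFI) graphs [13]. The new step is Lemma A.3.

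**Nested marks and pattern networks.** The closest architecture is that of Soeteman and ten Cate [14], who nest node marks and obtain completeness at depth $n$. Our completeness theorem does not follow by replacing their marks with derivatives, since no constant depth simulates even one mark (Theorem 4.6(c)). Deep homomorphism networks [15] aggregate along given patterns, and their logical expressivity is studied in [16].

**Derivatives and depth parameters.** The correspondence between derivatives and trees, and between traces and cycles, is familiar from Butcher series [17]. Mendes and Radeschi [18] generate invariant polynomials using the Laplacian. Ring depth is a known matroid parameter applied to the cographic matroid: it is the contraction\*-depth of Kardoš et al. [19], in the form found by Chan et al. [20] for integer programming. We prove the properties of it that we need.

**First-order invariant networks.** Maron et al. [21] showed that networks with first-order hidden tensors can be universal only for 2-closed groups. Pál [22] recently showed that this condition is not sufficient.

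## 3 Method

### 3.1 Motivation

The map $x\mapsto A^3x$ sums over paths of length three. Its diagonal derivative identifies the two ends of the path, and so counts triangles [3].

Now consider three hexagons fused in a row, as in anthracene. Cut the middle ring at a vertex of degree two. The two remaining rings share no edge, so two derivative layers at the same level can close them. Differentiating the combined network closes the middle ring. Thus three rings need only two levels. In the same way, $r$ levels handle a row of $2^r-1$ rings.

### 3.2 The architecture

A *node map* $f$ assigns to each graph and each $X\in\mathbb R^{n\times d}$ a vector $f(X)\in\mathbb R^n$, smoothly in $X$. Node maps are composed by using the outputs of $g_1,\dots,g_d$ as the input columns of $f$. The *basic maps* are:

- pointwise maps $f(X)_v=\sigma(X_v)$, for any smooth $\sigma:\mathbb R^d\to\mathbb R$;
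- the neighbour sum $x\mapsto Ax$ and the global sum $x\mapsto Jx$.

We use two first-order derivatives from [3]:
$$
(\partial^{\rm diag}_jf)_v=\frac{\partial f_v}{\partial X_{v,j}},
\qquad
(\partial^{\rm out}_jf)_v=\frac{\partial \sum_u f_u}{\partial X_{v,j}} .
$$

**Definition 3.1.** The class $\mathcal D_r$ of *networks of depth $r$* is the smallest class of node maps that

1. contains the basic maps;
2. contains $\partial^{\rm diag}_jf$ for all $f\in\mathcal D_{r-1}$, if $r\ge1$;
3. is closed under composition and under $\partial^{\rm out}_j$.

The graph-level output of $f$ is $\sum_v f_v$. We say that $\mathcal D_r$ *separates* two graphs if one of these outputs differs on them.

Depth counts nesting, not the number of layers. We do not charge for $\partial^{\rm out}$, because backpropagation computes it with constant overhead [23]. HOD-GNN with smooth activations and a first-order diagonal encoder lies in $\mathcal D_1$. All our separating networks need only polynomials and $\exp$ as pointwise maps.

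## 4 Theoretical Analysis

All proofs are in Appendix A.

**Expressive power.** The *cycle space* $Z(F)$ is the $\mathbb F_2$-space of edge sets in which every vertex has even degree.

**Definition 4.1.** The *ring graph* of a set $B\subseteq Z(F)$ has vertex set $B$, with two members adjacent if they share an edge. The *ring depth* $\operatorname{rd}(F)$ is the minimum treedepth of the ring graph of a basis of $Z(F)$.

Forests have ring depth $0$, cacti have ring depth at most $1$, and $\operatorname{rd}(K_4)=3$.

For a pattern $F$ with root $o$, define a node map with one input column $w_a$ for each vertex $a$:
$$
H_{F,o}(w)_v=\sum_{\substack{\varphi:V(F)\to V(G)\\ \varphi(o)=v}}\ \prod_{ab\in E(F)}A_{\varphi(a)\varphi(b)}\prod_{a\in V(F)}w_a(\varphi(a)).
$$
Let $\mathcal H_r$ be the closure under composition of the pointwise maps and the maps $H_{F,o}$ with $\operatorname{rd}(F)\le r$. These are the smooth deep homomorphism networks with sum aggregation over such patterns.

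**Theorem 4.2 (exact power).** For every $r\ge0$:

(a) $\mathcal D_r=\mathcal H_r$, as classes of functions on graphs of all sizes.

(b) $\mathcal D_r$ separates $G$ and $G'$ if and only if $\hom(F,G)\ne\hom(F,G')$ for some simple $F$ with $\operatorname{rd}(F)\le r$.

(c) If $F$ is simple and $\operatorname{rd}(F)>r$, there are graphs with $\hom(F,G)\neq\hom(F,G')$ that $\mathcal D_r$ does not separate.

(d) $\mathcal D_{r+1}$ separates strictly more pairs of graphs than $\mathcal D_r$.

The graphs of ring depth at most $r$ are closed under minors and disjoint unions. Parts (b) and (c) therefore confirm Roberson's conjecture for each of these classes.

**Universality.** A pattern on $n$ vertices can have $\Theta(n^2)$ independent cycles. Nevertheless, linearly many levels close all of them.

**Theorem 4.3 (completeness).** Let $n\ge2$ and $r=\lfloor5(n-1)/2\rfloor$.

(a) There is a parametrized network $f_\theta\in\mathcal D_r$, written with $O(n^2)$ basic maps and derivative operations, with the following property. For any countable set of feature vectors and almost every $\theta$, it separates all non-isomorphic $n$-node graphs with features from that set.

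(b) The outputs of $\mathcal D_r$ approximate every continuous invariant function of $n$-node featured graphs, uniformly on compact sets.

(c) Depth $\Omega(n)$ is necessary to separate all $n$-node graphs.

The same construction works for a permutation group $\Gamma\le S_n$. Its *2-closure* is the group of all permutations that preserve each $\Gamma$-orbit on ordered pairs. The group is *2-closed* if it equals its 2-closure.

**Corollary 4.4.** In Definition 3.1, replace $A$ and $J$ by all $\Gamma$-equivariant linear maps $\mathbb R^n\to\mathbb R^n$. The resulting networks are universal for continuous $\Gamma$-invariant functions if and only if $\Gamma$ is 2-closed. In that case, depth $\lfloor5(n-1)/2\rfloor$ suffices.

Derivatives thus make the necessary condition of [21] sufficient, which it is not without them [22].

**Derivative order and the WL hierarchy.** Nesting is exponentially more economical than raising the order of the derivative.

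**Theorem 4.5 (order versus depth).** Let $f\in\mathcal D_0$ and $m\ge1$. The node map
$$
v\mapsto\frac{\partial^mf_v}{\partial X_{v,j_1}\cdots\partial X_{v,j_m}}
$$
lies in $\mathcal D_r$ for $r=\lfloor\log_{3/2}(m+1)\rfloor$. For some $f$, it requires depth at least $\lceil\log_2(m+1)\rceil$.

**Theorem 4.6 (comparison with WL).** Let $k\ge2$ and $t\ge1$.

(a) $\mathcal D_r$ is at most as powerful as $(r+1)$-FWL. If $r\ge5(k+1)/2$, it separates some $k$-FWL-equivalent graphs.

(b) Depth $O(k^2t\log n)$ separates all $n$-node graphs that $t$ rounds of $k$-FWL separate.

(c) Some pairs of $n$-node graphs require depth $\Omega(\log\log n)$, although both one round of 2-FWL and a Subgraph GNN with one mark separate them.

On sparse graphs the dependence on $n$ disappears, even when degrees are unbounded. Classes of bounded expansion include the planar graphs, all proper minor-closed classes and all classes of bounded degree [24].

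**Theorem 4.7 (sparse graphs).** For every class $\mathcal C$ of bounded expansion and all $k,t$, there is an $r$ such that $\mathcal D_r$ separates any two graphs of $\mathcal C$ that $t$ rounds of $k$-FWL separate.

**Space and time complexity.** Every fixed network runs in linear memory.

**Proposition 4.8.** A fixed $f\in\mathcal D_r$ can be evaluated with $O(n^r(n+|E(G)|))$ arithmetic operations and evaluations of fixed smooth functions, storing $O(n+|E(G)|)$ numbers.

## 5 Conclusion

Message passing and first-order differentiation together generate a complete hierarchy of GNNs. Its levels are described exactly by ring depth, as the levels of the WL hierarchy are described by treewidth.

**Limitations and Future Work.** The results assume smooth activations and exact arithmetic, and do not address training. The time bound is exponential in the depth, so completeness does not give an efficient isomorphism test. The constant in Theorem 4.7 is very large. For fixed $k$ and $t$, we have not closed the gap between $\log\log n$ and $\log n$ in Theorem 4.6.

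## Appendix A. Extended Theoretical Analysis

### A.1 Definitions

The *treedepth* of a graph is the least height of a rooted forest on its vertices in which every edge joins an ancestor to a descendant. Height counts vertices, so the empty graph has treedepth $0$.

We identify an edge set $E$ with the pattern that it spans, and call the members of $Z(E)$ *even*. The dimension $\beta(E)$ of $Z(E)$ is the number of edges, minus the number of vertices, plus the number of components. For a partition $E=E_1\sqcup E_2$, let
$$
\lambda(E_1,E_2)=\beta(E)-\beta(E_1)-\beta(E_2).
$$
This is the codimension of $Z(E_1)\oplus Z(E_2)$ in $Z(E)$. *Gluing* two disjoint patterns means identifying one vertex of the first with one vertex of the second.

For several roots, which may coincide, $H_{F,o_1,\dots,o_p}(w)[v_1,\dots,v_p]$ is the sum defining $H_{F,o}$ with the constraints $\varphi(o_i)=v_i$.

For $k\ge2$, the $k$-FWL test first colours each $k$-tuple $\bar v$ by its equalities and adjacencies. Each round appends the multiset, over nodes $u$, of the lists of colours of $\bar v[1\leftarrow u],\dots,\bar v[k\leftarrow u]$. It separates two graphs if their colour histograms differ. For $k=1$ we mean colour refinement.

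A *depth-$\rho$ minor* is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $\rho$. A class has *bounded expansion* if, for each $\rho$, its depth-$\rho$ minors have bounded average degree. This property is preserved by taking depth-1 minors and by taking lexicographic products with a fixed clique [24].

### A.2 Ring depth

**Lemma A.1.**

(a) Every partition satisfies $\operatorname{rd}(E)\le\lambda(E_1,E_2)+\max_i\operatorname{rd}(E_i)$. If $|E|\ge2$, equality holds for some partition into nonempty parts.

(b) If the parts share $s$ vertices, then $\lambda(E_1,E_2)\le\max(s-1,0)$.

(c) Deleting or contracting edges does not increase ring depth. Subdividing edges preserves it.

(d) The ring depth of a disjoint union or a gluing is the maximum over the parts. Identifying any two vertices increases ring depth by at most one.

(e) $\operatorname{rd}(K_{2,m})=\lceil\log_2m\rceil$ and $\operatorname{rd}(K_n)\le5(n-1)/2$.

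*Proof.* Suppose that $B\subseteq Z(E)$ is linearly independent and its ring graph has treedepth $h$. Extend $B$ to a basis, and place the new members in a chain above the old forest. This shows that
$$
\operatorname{rd}(E)\le h+\beta(E)-|B|. \tag{1}
$$

(a) The inequality is (1), applied to the union of optimal bases for the two parts.

For equality, take an optimal basis for $E$ and a forest of height $r=\operatorname{rd}(E)$ for its ring graph. If the forest is a single chain or is empty, then $r=\beta(E)$. Any partition then works, since $\operatorname{rd}(E_i)\le\beta(E_i)$.

Otherwise, let $P$ be the top chain, down to and including the first branching vertex. It is empty if there are several roots. Divide the subtrees below $P$ into two nonempty groups, with vertex sets $B_1$ and $B_2$. Members of different groups share no edge. Let $E_1$ be the union of the members of $B_1$, and let $E_2=E\setminus E_1$. Then $B_i\subseteq Z(E_i)$. Put $\delta_i=\beta(E_i)-|B_i|\ge0$. We have $\lambda=|P|-\delta_1-\delta_2$, and (1) gives
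$$
\operatorname{rd}(E_i)\le r-|P|+\delta_i\le r-\lambda .
$$

(b) Let $c,c_1,c_2$ count the components of $E,E_1,E_2$. Then $\lambda=s+c-c_1-c_2$. This is $0$ if $s=0$. Otherwise $c\le c_1+c_2-1$.

(c) For $E'\subseteq E$,
$$
Z(E')\cap\big(Z(E_1)\oplus Z(E_2)\big)=Z(E'\cap E_1)\oplus Z(E'\cap E_2).
$$
So restricting a partition to $E'$ does not increase $\lambda$. The claim for deletion follows from (a) by induction on $|E|$. Contracting a non-loop edge maps a basis to a basis and creates no new overlaps. Subdivision preserves both bases and overlaps.

(d) The first claim follows from (a)–(c). An identification enlarges the cycle space by at most one dimension, so the second follows from (1).

(e) The graph $K_{2,m}$ is a subdivision of $m$ parallel edges. Every partition of parallel edges into two nonempty parts has $\lambda=1$. By (a) and (c), the ring depth is $\lceil\log_2m\rceil$.

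Next let $b(p)=\operatorname{rd}(K_{p,p})$. Halve one side and then the other. By (a)–(c), for $p\geq2$,
$$
b(p)\le(p-1)+(\lceil p/2\rceil-1)+b(\lceil p/2\rceil).
$$
Since $\lceil p/2\rceil-1\le(p-1)/2$ and $b(1)=0$, induction gives $b(p)\le3(p-1)$.

Finally, divide the vertices of $K_n$ into halves of size at most $p=\lceil n/2\rceil$. Separate the edges inside the first half, and then those inside the second. By induction,
$$
\operatorname{rd}(K_n)\le2(p-1)+\max\{\operatorname{rd}(K_p),b(p)\}\le5(p-1)\le5(n-1)/2.\qquad\square
$$

An *assembly* builds a connected pattern from disjoint copies of $K_2$, each of cost $0$. Gluing two assembled patterns costs the maximum of their costs. Identifying two distinct vertices within one assembled pattern adds $1$ to its cost. Every step removes one vertex, so an assembly of $F$ has fewer than $2|E(F)|$ steps.

**Lemma A.2.** Every connected pattern $F$ with an edge has an assembly of cost at most $\operatorname{rd}(F)$. Every pattern $F$ has treewidth at most $\operatorname{rd}(F)+1$.

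*Proof.* We use induction on the number of edges. A single edge costs $0$ and a loop costs $1$.

Otherwise, take a partition attaining equality in Lemma A.1(a). Assemble the components of $E_1$ and $E_2$ separately, each at cost at most $\operatorname{rd}(F)-\lambda$. It remains to identify the two copies of each shared vertex. First make identifications between different components until the pattern is connected. These steps are gluings, and they leave $\beta$ equal to $\beta(E_1)+\beta(E_2)$. Each remaining identification increases $\beta$ by one, so there are exactly $\lambda$ of them.

Gluing takes the maximum of the treewidths. An identification adds at most one, since the merged vertex can be put in every bag. $\square$

The next lemma is the key to the lower bounds. Like the transfer map of a covering space, it pulls cycles back along a map with odd fibres. Allowing a defect $\delta$ makes the induction possible.

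**Lemma A.3.** Let $\varphi:K\to F$ be a homomorphism of simple graphs under which every edge of $F$ has an odd number of preimages. Let $\delta$ be the codimension in $Z(F)$ of
$$
Y=\{z\in Z(F):\varphi^{-1}(z)\in Z(K)\}.
$$
Then $\operatorname{rd}(F)\le\operatorname{rd}(K)+\delta$.

*Proof.* We use induction on $|E(K)|$. If $K$ has at most one edge, then so does $F$, and $\operatorname{rd}(F)=0$.

Otherwise, choose $E(K)=L_1\sqcup L_2$ with nonempty parts attaining equality in Lemma A.1(a), and put $\lambda=\lambda(L_1,L_2)$. Let $E_i$ consist of the edges of $F$ with an odd number of preimages in $L_i$. Then $E(F)=E_1\sqcup E_2$, where a part may be empty. Put $\mu=\lambda(E_1,E_2)$.

Taking preimages is linear. Hence
$$
Y'=\{z\in Y:\varphi^{-1}(z)\in Z(L_1)\oplus Z(L_2)\}
$$
has codimension at most $\delta+\lambda$ in $Z(F)$.

For $z\in Y'$, the set $\varphi^{-1}(z)\cap L_i$ is even. Its image, with multiplicities taken modulo two, is $z\cap E_i$. Such an image of an even set is even. Therefore $Y'$ lies in $Z(E_1)\oplus Z(E_2)$, where it has codimension at most $\delta+\lambda-\mu$. It follows that $Y'\cap Z(E_i)$ has codimension at most $\delta+\lambda-\mu$ in $Z(E_i)$.

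Let $K_i=L_i\cap\varphi^{-1}(E_i)$. It has fewer edges than $K$, and every edge of $E_i$ has an odd number of preimages in it. For $z\in Y'\cap Z(E_i)$, the preimage of $z$ in $K_i$ is $\varphi^{-1}(z)\cap L_i$, which is even. By induction and Lemma A.1(c),
$$
\operatorname{rd}(E_i)\le\operatorname{rd}(K_i)+\delta+\lambda-\mu\le\operatorname{rd}(L_i)+\delta+\lambda-\mu .
$$
Thus
$$
\operatorname{rd}(F)\le\mu+\max_i\operatorname{rd}(E_i)\le\delta+\lambda+\max_i\operatorname{rd}(L_i)=\delta+\operatorname{rd}(K).\qquad\square
$$

### A.3 Proofs

#### Theorem 4.2

**Part (a): $\mathcal D_r\subseteq\mathcal H_r$.** We claim that the Jacobian of every $f\in\mathcal H_r$ is a finite sum
$$
\frac{\partial f_v}{\partial X_{u,j}}=\sum_\ell H_{F_\ell,o_\ell,o'_\ell}\big(g^\ell(X)\big)[v,u], \tag{2}
$$
where $\operatorname{rd}(F_\ell)\le r$, all weights $g^\ell_a$ lie in $\mathcal H_r$, and the expression does not depend on $G$. There are three cases.

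- For a pointwise map $\sigma$, use one vertex carrying both roots, with weight $\partial_j\sigma$.
- For the derivative of $H_{F,o}$ with respect to $w_a$, use $H_{F,o,a}$ with $w_a$ replaced by $1$.
- For a composition, the chain rule gives sums of matrix products of such terms. A matrix product glues the second root of one pattern to the first root of another, and multiplies the weights there. This preserves the bound on ring depth.

Summing (2) over $v$ forgets the first root, so $\mathcal H_r$ is closed under $\partial^{\rm out}$. Setting $u=v$ identifies the roots, so $\partial^{\rm diag}$ maps $\mathcal H_r$ into $\mathcal H_{r+1}$, by Lemma A.1(d). The neighbour sum and the global sum come from two-vertex forests. The inclusion follows by induction on $r$.

**Part (a): $\mathcal H_r\subseteq\mathcal D_r$.** Let $F$ be connected with an edge, and follow the assembly in Lemma A.2.

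- A single edge gives $w_a\odot Aw_b$, where $\odot$ is the pointwise product.
- The root can be moved without increasing depth, because $H_{F,o'}=w_{o'}\odot\partial^{\rm out}_{o'}H_{F,o}$.
- For a gluing, root both parts at the glued vertex, give one copy of that vertex the weight $1$, and multiply.
- If $F$ is obtained from $F'$ by merging $b$ into $a$, then $H_{F,a}=\partial^{\rm diag}_bH_{F',a}$, evaluated at $w_b=1$.

The depth used is the cost of the assembly. A single vertex gives a pointwise map. For disconnected $F$, multiply by the global sums of the components that do not contain the root. This proves (a).

For later use, note that the construction has $O(|V(F)|+|E(F)|)$ operations. It is unchanged if each edge $ab$, with a fixed orientation, carries its own matrix $M_{ab}$ in place of $A$, provided that $x\mapsto M_{ab}x$ is available at depth $0$.

**Part (b).** By (a), $\hom(F,\cdot)$ is an output of $\mathcal D_r$ whenever $\operatorname{rd}(F)\le r$.

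Conversely, suppose that $f\in\mathcal D_r$ separates $G$ and $G'$. Write $f$ as a member of $\mathcal H_r$, so that no derivatives remain. On these two graphs, each pointwise map is evaluated at finitely many points. Replace it by an interpolating polynomial.

Expanding by multilinearity expresses the output on both graphs as the same linear combination of homomorphism counts. The patterns are obtained by gluing patterns of ring depth at most $r$, so they satisfy the same bound. One of their counts differs on $G$ and $G'$. That pattern has no loops, and deleting its parallel edges does not change its counts.

**Part (c).** First let $F$ be connected with an edge, and fix a vertex $x_0$. We recall the CFI graphs $F^0,F^1$ in the form of [9]. The nodes of $F^i$ are the pairs $(x,S)$, where $S$ is a set of edges at $x$ and
$$
|S|\equiv i\cdot[x=x_0]\pmod2.
$$
Nodes $(x,S)$ and $(y,T)$ are adjacent if $xy$ is an edge that lies in both or neither of $S$ and $T$. Each graph has $\sum_x2^{\deg(x)-1}$ nodes.

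Let $K$ be simple. Every homomorphism $K\to F^i$ projects to a homomorphism $\varphi:K\to F$. The lifts of a given $\varphi$ are the solutions over $\mathbb F_2$ of
$$
\sum_{e\ni\varphi(a)}s_{a,e}=i\cdot[\varphi(a)=x_0]\quad(a\in V(K)),
\qquad
s_{a,\varphi(ab)}+s_{b,\varphi(ab)}=0\quad(ab\in E(K)).
$$
The system is homogeneous for $i=0$. Hence $\hom(K,F^0)\ge\hom(K,F^1)$, and the inequality is strict exactly when some system with $i=1$ is inconsistent. For $K=F$ and $\varphi=\mathrm{id}$, the sum of all equations reads $0=1$. So $\hom(F,F^0)>\hom(F,F^1)$.

Suppose now that the inequality is strict for $K$. Then, for some $\varphi$, the equations indexed by some $O\subseteq V(K)$ and $L\subseteq E(K)$ sum to $0=1$. This means two things:

1. for each $a$ and each $e\ni\varphi(a)$, the number of edges of $L$ at $a$ that map to $e$ has parity $[a\in O]$;
2. $|O\cap\varphi^{-1}(x_0)|$ is odd.

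Summing the first condition over $a\in\varphi^{-1}(x)$ gives
$$
|L\cap\varphi^{-1}(e)|\equiv|O\cap\varphi^{-1}(x)|\pmod 2\qquad\text{whenever }x\in e.
$$
Since $F$ is connected, all these numbers are odd. Moreover, for $z\in Z(F)$, the degree of $a$ in $L\cap\varphi^{-1}(z)$ has the parity of $[a\in O]\deg_z(\varphi(a))$, which is even.

Lemma A.3 therefore applies to $L\to F$ with $\delta=0$, and gives $\operatorname{rd}(F)\le\operatorname{rd}(L)\le\operatorname{rd}(K)$. Together with (b), this proves
$$
\mathcal D_r\text{ separates }F^0\text{ and }F^1\iff r\ge\operatorname{rd}(F). \tag{3}
$$
Part (c) follows for connected $F$.

If $F$ is disconnected, choose a component $C$ with $\operatorname{rd}(C)>r$, and use the disjoint unions $C^0+F$ and $C^1+F$. Their counts agree for connected patterns of ring depth at most $r$, and hence for all patterns of ring depth at most $r$. Each component of $F$ has a positive count in both graphs. That count is at least as large in the first graph, and strictly larger for $C$. So the counts of $F$ differ.

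**Part (d).** Apply (3) to $K_{2,2^{r+1}}$, using Lemma A.1(e). $\square$

#### Theorem 4.3

Apply the construction in Theorem 4.2(a) to $K_n$. Give edge $ij$ the matrix $J-I+(e^{\theta_{ij}}-1)A$, and give vertex $i$ the weight $\exp\langle\theta_i,X_v\rangle$. By Lemma A.1(e), this network has the required depth. It has $O(n^2)$ operations.

The edge matrices vanish on the diagonal, so only bijections contribute. The output is
$$
\sum_{\substack{\pi:[n]\to V(G)\\ \text{bijective}}}\exp\Big(\sum_{i<j}\theta_{ij}A_{\pi(i)\pi(j)}+\sum_i\langle\theta_i,X_{\pi(i)}\rangle\Big).
$$
This is a relational pooling function [25], and we finish with a standard analyticity argument (compare [26]). Non-isomorphic featured graphs give disjoint sets of linear forms in the exponents. Exponentials of distinct linear forms are linearly independent. The difference of the two outputs is therefore a nonzero analytic function of $\theta$, and its zero set has measure zero. A countable union of these sets has measure zero, which proves (a).

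For fixed $n$, the outputs of $\mathcal D_r$ form an algebra containing the constants, since
$$
\Big(\sum_vf_v\Big)\Big(\sum_vg_v\Big)=\sum_v(f\odot Jg)_v.
$$
This algebra separates isomorphism classes. The Stone–Weierstrass theorem gives (b).

For (c), take a connected cubic expander $F$ on $N$ vertices. Such graphs exist for all large even $N$ and have treewidth $\Omega(N)$ [27]. By Lemma A.2, $\operatorname{rd}(F)=\Omega(N)$. The graphs $F^0,F^1$ are non-isomorphic and have $4N$ nodes, so (3) gives the bound. Adding equally many isolated nodes to both handles the other values of $n$. $\square$

#### Corollary 4.4

Assume $n\ge2$, since $n=1$ is immediate. Let $\Gamma^{(2)}$ be the 2-closure of $\Gamma$. In the preceding construction, give edge $ij$, for $i<j$, the indicator matrix of the $\Gamma$-orbit of $(i,j)$.

A map $[n]\to[n]$ contributes exactly when it sends each such pair into its own orbit. Such a map is injective, and it also preserves the orbits of reversed pairs and of diagonal pairs. The output is therefore
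$$
\sum_{\pi\in\Gamma^{(2)}}\exp\sum_i\theta_ix_{\pi(i)}.
$$
These functions separate the orbits of $\Gamma^{(2)}$ on $\mathbb R^n$. If $\Gamma=\Gamma^{(2)}$, the Stone–Weierstrass theorem gives universality.

Conversely, a $\Gamma$-equivariant matrix is constant on orbits of pairs, so it is $\Gamma^{(2)}$-equivariant. Composition and both derivative operations preserve equivariance. Suppose that $\pi\in\Gamma^{(2)}\setminus\Gamma$ and that $x$ has distinct entries. Then $x$ and $\pi x$ lie in different $\Gamma$-orbits, but all outputs agree on them. $\square$

#### Theorem 4.5

Apply (2) with $r=0$ and differentiate repeatedly. By the product rule, each further derivative acts on one weight and glues in another forest with a new root. An order-$m$ derivative is thus a sum of forest terms with $m+1$ roots and weights in $\mathcal H_0$. Taking the diagonal merges all the roots.

It suffices to show that merging $q$ marked vertices of a forest gives ring depth at most $\log_{3/2}q$. We use induction on $q$. For $q\le2$, the claim follows from $\operatorname{rd}\le\beta\le q-1$.

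Let $q\ge3$. Cut the forest at its marked vertices. By Lemma A.1(d) we may treat the pieces separately, so assume that it is a tree whose $q$ marks are leaves. Choose a vertex $c$ at which every branch contains at most $q/2$ marks. This vertex is unmarked. Group its branches into two subtrees, each with at most $2q/3$ marks.

After merging, the two parts share only $c$ and the merged vertex. Hence $\lambda\le1$, and the ring depth is at most $1+\log_{3/2}(2q/3)=\log_{3/2}q$.

For the lower bound, take $f(x)=A^2\big((A^2x)^{\odot m}\big)$. Then
$$
\sum_v\frac{\partial^mf_v}{\partial x_v^m}=m!\sum_{u,v}\big((A^2)_{uv}\big)^{m+1}=m!\,\hom(K_{2,m+1},G).
$$
Apply Theorem 4.2(c) and Lemma A.1(e). $\square$

#### Theorem 4.6

(a) The first statement follows from Theorem 4.2(b), Lemma A.2 and the treewidth characterization [5, 6]. For the second, the CFI graphs of a connected graph of treewidth greater than $k$ are $k$-FWL-equivalent [10]. Apply (3) and Lemma A.1(e) to $K_{k+2}$.

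(b) A graph of treewidth at most $k$ has branchwidth at most $k+1$ [28]. If it has $N\ge2$ edges, a balanced edge of a branch decomposition divides them into two parts of size at most $2N/3$ that share at most $k+1$ vertices. Lemma A.1 and induction give
$$
\operatorname{rd}(F)\le k\log_{3/2}N. \tag{4}
$$

We bound the size of a separating pattern by interpolation, as in [5]. Fix two $n$-node graphs. Say that a function on their $2n^k$ tuples has *size $N$* if it is a linear combination of rooted counts of patterns with the following properties: each has at most $N$ edges, and has a tree decomposition of width at most $k$ with all roots in one bag.

Sizes add under products. They also add under the operation
$$
(g_1,\dots,g_k)\mapsto\sum_u\prod_ig_i(\bar v[i\leftarrow u]),
$$
where the decompositions are joined at a new bag containing $\bar v$ and $u$.

Indicators of initial colours have size $k^2$. Suppose that the indicators in one round have size $N$. A generic linear combination of these indicators and of the above sums of them has size $kN$, and its level sets are the colours of the next round. Lagrange interpolation gives indicators of size $2n^k\cdot kN$ for those colours.

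If the histograms differ after $t$ rounds, some pattern of treewidth at most $k$ with at most $k^2(2kn^k)^t$ edges therefore separates the graphs. As before, we may take it to be simple. Now apply (4) and Theorem 4.2(b).

(c) The CFI graphs of $K_{2,m}$ have $2^m+2m$ nodes. By (3), they require depth $\lceil\log_2m\rceil$. They differ in
$$
\hom(K_{2,m},G)=\sum_{u,v}\big((A^2)_{uv}\big)^m.
$$
One round of 2-FWL determines this number. So does a Subgraph GNN that marks $u$ and takes two neighbour sums. $\square$

#### Theorem 4.7

Here *bounded* means bounded in terms of $\mathcal C,k,t$, independently of $r$. We choose $r$ at the end.

Suppose that $\mathcal D_r$ does not separate $G,G'\in\mathcal C$. Give two nodes of these graphs the same colour if all maps in $\mathcal D_r$ agree on them. There are finitely many nodes, so by interpolation every function of the colour is computed on both graphs by a map in $\mathcal D_r$.

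A *count of size $s$* in $p$ variables is a linear combination of functions $H_{F,o_1,\dots,o_p}(w)$, where $F$ has at most $s$ vertices and the weights are functions of the colour. Counts include adjacency and equality. They are closed under linear combinations, summing out a variable, and products, under which sizes add. If $r\ge5s/2$, Lemma A.1(c,e) and Theorem 4.2(a) give:

> **(S)** Counts of size $s$ in one variable depend only on its colour. Counts of size $s$ in no variables agree on $G$ and $G'$.

Let $\tau_s(\bar a)$ be the vector of values at $\bar a$ of a finite spanning set of the counts of size $s$. We will repeatedly use one fact: on a set of $D$ vectors, the indicator of any one of them is a polynomial of degree less than $D$.

Call a relation on $G$ *definable* if it is the support of a nonnegative count of bounded size. Adjacency, equality, inequality and all relations that depend only on colours are definable. Boundedly many conjunctions, disjunctions and existential quantifications preserve definability. Steps 1 and 2 are stated for $G$ and apply equally to $G'$.

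**Step 1.** *For bounded $s$, there is a definable relation $u\in W(v)$ such that $v\in W(v)$, the sets $W(v)$ have bounded size, and every path of length at most $s$ from $a$ to $x$ meets $W(a)\cap W(x)$.*

We use the fraternal augmentations of [24], choosing orientations that depend only on colours. Put $G_0=G$. Suppose that $G_i$ has a definable edge relation and lies in a fixed class of bounded expansion. Every subgraph of $G_i$ then has a node of degree at most some bounded $d_i$.

Delete nodes in rounds, each time removing all nodes with at most $d_i$ remaining neighbours. Having more than $d_i$ neighbours in a given union of colour classes is definable, with a size that does not depend on that union. By (S) and induction, the round in which a node is deleted depends only on its colour.

For each edge $uv$ of $G_i$, draw an arc $v\to u$ if $u$ is deleted no earlier than $v$. Every edge receives at least one arc, out-degrees are at most $d_i$, and the arcs are definable. Form $G_{i+1}$ by also joining any two distinct out-neighbours of a common node. Its edge relation is definable.

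The graph $G_{i+1}$ is a depth-1 minor of the lexicographic product of $G_i$ with $K_{d_i+1}$: each node keeps one copy and gives one to each out-neighbour. So it again lies in a fixed class of bounded expansion.

Let $W(v)$ consist of the nodes reachable from $v$ by a directed path of length at most $s$ in one of $G_0,\dots,G_s$. This relation is definable, and the sets have bounded size.

Take a path of length at most $s$ from $a$ to $x$ in $G_0$. If an internal node points to both of its neighbours on the path, skip it and pass to the next graph $G_{i+1}$. After fewer than $s$ such steps, no internal node does so. Follow forward arcs from $a$ along the path for as long as possible, ending at $z$. If $z\neq x$, the next edge points backward, and hence so do all later edges. Thus $z\in W(a)\cap W(x)$.

**Step 2.** *For bounded $s$, a tuple $\bar a$ of bounded length and a colour class $C$ of $G$, the vector $\tau_s(\bar a,x)$ takes boundedly many values as $x$ ranges over $C$.*

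Put $U=\bigcup_iW(a_i)$. Set aside the boundedly many nodes $x\in U$. Divide the others into boundedly many groups according to $S=W(x)\cap U$. Fix a group, and list $S$ as a tuple.

Consider a pattern with at most $s$ vertices. Classify its homomorphisms by the set of vertices mapped into $S$ and by their images. The remaining vertices form components that are mapped into $G-S$, and the contribution factorizes over these components.

If the component containing the root for $x$ also contains a root for $\bar a$, its contribution is zero by Step 1. Otherwise, its factor is a count in $(S,x)$ of bounded size, because avoiding $S$ is expressed by factors $1-[y=u]$ with $u\in S$. The other factors do not depend on $x$. Within the group, $\tau_s(\bar a,x)$ is therefore determined by $\tau_{s'}(S,x)$, for a bounded $s'$.

The latter vector belongs to the set
$$
T(x)=\{\tau_{s'}(\bar u,x):\bar u\in W(x)^{|S|}\},
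$$
which has bounded size. It remains to show that $T(x)$ is the same for all $x\in C$.

Take $x,x'\in C$ and $y\in T(x)$. Choose a polynomial $q$ of bounded degree that is the indicator of $y$ on $T(x)\cup T(x')$. Let $\omega(\bar u,v)$ be a nonnegative count of bounded size whose support is the relation $\bar u\in W(v)^{|S|}$. Then
$$
v\mapsto\sum_{\bar u}\omega(\bar u,v)\,q\big(\tau_{s'}(\bar u,v)\big)
$$
is a count of bounded size that is positive at $x$. By (S), it is positive at $x'$. Hence $y\in T(x')$.

**Step 3.** *For bounded $p$ and $s$, there is a bounded $s^+\ge s$ with the following property. If two $p$-tuples, each from $G$ or $G'$, satisfy $\tau_{s^+}(\bar a)=\tau_{s^+}(\bar b)$, then the multisets of $\tau_s(\bar a,x)$ and $\tau_s(\bar b,x)$ agree, where $x$ ranges over the respective graph.*

Fix a colour $C$. By Step 2, boundedly many vectors occur for $x\in C$, with the two tuples taken together. Let $q$ interpolate the indicator of one of them. Its multiplicity is
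$$
\sum_x[x\in C]\,q\big(\tau_s(\cdot,x)\big).
$$
This is a count of bounded size, so it agrees at $\bar a$ and $\bar b$ for a suitable $s^+$.

**Step 4.** The initial $k$-FWL colour of a tuple is determined by $\tau_k$. The vector $\tau_{s+1}(\bar a,x)$ determines every $\tau_s(\bar a[i\leftarrow x])$, by adding an isolated root. By Step 3 and induction, the colour after $t$ rounds is determined by $\tau_s$ for a bounded $s$.

Finally, counts in no variables agree on $G$ and $G'$ by (S). Applying Step 3 for $p=0,\dots,k-1$ shows that the two graphs have the same histogram of $\tau_s$ on $k$-tuples. So $t$ rounds of $k$-FWL do not separate them.

We used (S) only for sizes up to some bounded $s^*$. Any $r\ge5s^*/2$ proves the theorem. $\square$

#### Proposition 4.8

By Theorem 4.2(a), it suffices to evaluate $H_{F,o}$ for a fixed connected $F$ with $\operatorname{rd}(F)\le r$ and an arbitrary root. Follow the assembly in Lemma A.2.

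A single edge takes time $O(n+|E(G)|)$. For a gluing, evaluate a part that does not contain the root, rooted at the glued vertex. Use the result as a weight in the other part. If the root is the glued vertex, either order works.

For an identification of $a$ and $b$, loop over the nodes $v$. Replace the weights at $a$ and $b$ by $w_a(v)e_v$ and $e_v$, where $e_v$ is the indicator vector of $v$, and add up the results.

At most $r$ loops are nested, and each reuses its memory. $\square$
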